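\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\FS}{\mathcal{F}_{\mathcal{S}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\gowers}[2]{\textsc{Gowers}\left({#1},{#2}\right)}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}

\title{A note on nearly lossless inverse theorems for stabilizer states}
\author{Claude}
\date{Autonomous unpublished manuscript}

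\begin{document}
\maketitle

\begin{abstract}
The Gowers-$3$ norm of a pure state determines its stabilizer fidelity $\FS$ only up to a fixed power. We ask how much of this loss remains if the cube defining the norm is replaced by a larger pattern of constant size. For every $\delta\in(0,1)$ we give a self-dual binary code $\calC$, of length doubly exponential in $\mathrm{poly}(1/\delta)$, whose Gowers-type norm is Clifford invariant, multiplicative, and satisfies
\[
\FS(\psi\otimes\psi^\star)\le\|\psi\|_\calC^4\le\FS(\psi\otimes\psi^\star)^{1-\delta}
\]
for pure states on any number of qubits. We also get $\FS(\psi)\le\|\psi\|_\calC^2\le\FS(\psi)^{(1-\delta)/2}$. Here $1/2$ is optimal among multiplicative, conjugation-invariant upper bounds on $\FS$, and the exponent improves to $1-\delta$ for states with nonnegative amplitudes. As an application, for fixed $\varepsilon>0$ one can approximate $\log(1/\FS)$ of a matrix product state within a factor $2+\varepsilon$ using polynomially many arithmetic operations.
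\end{abstract}

\section{Introduction}
Let $\FS(\psi)$ be the largest fidelity of an $n$-qubit pure state $\ket\psi$ with a stabilizer state. This note is about the following question.

\begin{problem}[Lossless inverse theorem]\label{prob}
The Gowers-$3$ norm is invariant under Cliffords and complex conjugation, is multiplicative under tensor products, and is the eighth root of a polynomial of degree $8$ in the amplitudes and their conjugates. How accurately can such a norm determine $\FS$, if the degree may be any constant independent of $n$?
\end{problem}

Earlier inverse theorems concern the Gowers-$3$ norm itself, which Arunachalam and Dutt~\cite{AD24} introduced for quantum states (see also~\cite{ET12}). Arunachalam, Bravyi and Dutt~\cite{ABD24}, and concurrently~\cite{BvDH24,MT24}, proved an inverse theorem with polynomial bounds. Together with the easy converse, it reads as follows.

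\begin{theorem}[\cite{ABD24}]\label{thm:abd}
There is a constant $c>0$ such that $\FS(\psi)\le\gowers{\ket\psi}{3}^2\le\FS(\psi)^c$ for every pure state $\ket\psi$.
\end{theorem}

The value of $c$ that comes out of these proofs is small, since it inherits the exponents of the Balog--Szemer\'edi--Gowers and polynomial Freiman--Ruzsa (PFR) theorems. For instance, \cite{BvDH24} show that $\FS(\psi)=\Omega(\gamma^{112})$ when the bias of the Bell difference sampling test is $\gamma$. Better proofs cannot remove the loss, because random states force $c\le1/4$. The Gowers-$k$ norms of~\cite{AD24,ABD24} with $k\ge4$ are not candidates either. They equal $1$ on $\ket{+}^{\otimes n}$ and are exponentially large on $\ket{0}^{\otimes n}$.

\paragraph{Gowers norms of self-dual codes.}
The Gowers-$3$ norm sums over three-dimensional cubes, and these are described by the self-dual $[8,4,4]$ Hamming code. We generalize the code. A \emph{marked code} is a self-dual code $\calC\le\FF_2^{2d}$ in which $d$ of the coordinates are marked. Let $\calC\otimes\FF_2^n$ be the set of tuples $(x_1,\ldots,x_{2d})$ of $n$-bit strings that satisfy the parity checks of $\calC$. For $\ket\psi=\sum_xf(x)\ket x$ put
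\begin{equation}\label{eq:def}
\|\psi\|_\calC=\Bigg|\sum_{x\in\calC\otimes\FF_2^n}\ \prod_{j\text{ unmarked}}f(x_j)\prod_{j\text{ marked}}f(x_j)^\star\Bigg|^{1/2d},
\end{equation}
where $\star$ denotes complex conjugation. The Hamming code gives $\gowers{\ket\psi}{3}$. Sums of this form are complete weight enumerators, which are known to describe the polynomial invariants of the Clifford group~\cite{NRS01,GNW21,BEL25}. Our main result is that a suitable code has an inverse theorem with almost no loss.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is an explicit marked code $\calC$ of length at most $\exp\exp(O(\delta^{-4}))$ with the following properties. For every $n$, $\|\cdot\|_\calC$ is a norm on $n$-qubit vectors. It is invariant under Cliffords and complex conjugation, and multiplicative under tensor products. Every pure state satisfies
\[
\FS(\psi\otimes\psi^\star)\ \le\ \|\psi\|_\calC^4\ \le\ \FS(\psi\otimes\psi^\star)^{1-\delta}.
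\]
\end{theorem}

The conjugate copy is forced. If $\nu$ is any multiplicative, conjugation-invariant function with $\nu^2\ge\FS$, then
\begin{equation}\label{eq:forced}
\nu(\psi)^4=\nu(\psi\otimes\psi^\star)^2\ge\FS(\psi\otimes\psi^\star).
\end{equation}
Theorem~\ref{thm:main} says that this is the only obstruction, state by state and uniformly in $n$. In terms of $\ket\psi$ alone, we get the following answer to Problem~\ref{prob}. Write $\FS^\infty(\psi)=\lim_r\FS(\psi^{\otimes r})^{1/r}$ for the regularized stabilizer fidelity.

\begin{theorem}\label{thm:fidelity}
Let $\calC$ be the code of Theorem~\ref{thm:main} and let $\ket\psi$ be a pure state.
\begin{enumerate}
\item[(i)] $\FS(\psi)\le\|\psi\|_\calC^2\le\FS(\psi)^{(1-\delta)/2}$.
\item[(ii)] If the amplitudes are nonnegative, then $\FS(\psi)\le\|\psi\|_\calC^2\le\FS(\psi)^{1-\delta}$.
\item[(iii)] If the amplitudes are real, then $\FS^\infty(\psi)\le\|\psi\|_\calC^2\le\FS^\infty(\psi)^{1-\delta}$.
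\end{enumerate}
Conversely, if a multiplicative, conjugation-invariant $\nu$ satisfies $\FS\le\nu^2\le O(\FS^{\,c})$ on all pure states, then $c\le1/2$.
\end{theorem}

For the uniform superposition over a set $A\subseteq\FF_2^n$, part (ii) is a statement in additive combinatorics. It says that the number of $\calC$-patterns in $A$ determines $\max_H|A\cap H|^2/(|A||H|)$, taken over affine subspaces $H$, up to the power $1-\delta$. Our proof uses PFR as a black box, and the PFR exponent affects only the length of the code.

The sum~\eqref{eq:def} is easy to evaluate on a matrix product state. This gives an algorithm whose cost does not depend on the fidelity, which for such states may be exponentially small.

\begin{corollary}\label{cor:mps}
Fix $\varepsilon>0$. Given a normalized $n$-qubit matrix product state of bond dimension at most $\chi$, where $\chi\ge2$, a deterministic algorithm approximates $\log(1/\FS(\psi))$ within a factor $2+\varepsilon$ using $n\chi^{O_\varepsilon(1)}$ arithmetic operations and one logarithm. The factor is $1+\varepsilon$ if the amplitudes are nonnegative. For real amplitudes, it approximates $\log(1/\FS^\infty(\psi))$ within a factor $1+\varepsilon$.
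\end{corollary}

\section{Proof of main result}
\subsection{Notation}
Logarithms are to base $2$. We write $W_x$ for the Hermitian Weyl operator with label $x\in\FF_2^{2n}$, and use the same notation on any number of qubits. The \emph{twirl} by a subspace $U$ of labels is the channel
\[
T_U(A)=\Exp_{x\in U}W_xAW_x .
\]
Since $W_x^\star=\pm W_x$, twirls commute with complex conjugation. Throughout, $q\ge2$ is a power of two and $S(\sigma)=\frac1{1-q}\log\Tr\sigma^q$ is the R\'enyi-$q$ entropy. When a pure state $\ket\varphi$ is understood, we abbreviate $S(U)=S(T_U(\ket\varphi\bra\varphi))$.

For an $\FF_2$-space $V$ with dual $V^*$, the annihilator of $Y\le V^*$ is $Y^\perp\le V$. A function $h:V^*\to\mathbb{R}$ is \emph{positive definite} if $h(\xi)=\sum_{x\in V}\mu(x)(-1)^{\xi(x)}$ with $\mu\ge0$. Such a function is largest at $0$, and its sum over a coset of a subspace $Y$ is at most its sum over $Y$.

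We use the following known results. The first combines the Balog--Szemer\'edi--Gowers theorem with PFR.

\begin{fact}[\cite{TV06,GGMT25}]\label{fact:pfr}
There is a constant $C_0$ such that the following holds for all $K\ge2$. If a nonempty subset $B$ of a finite $\FF_2$-space has at least $|B|^3/K$ solutions to $b_1+b_2=b_3+b_4$, then some coset of a subspace $Y$ with $|Y|\le|B|$ contains at least $K^{-C_0}|B|$ elements of $B$.
\end{fact}

\begin{fact}\label{fact:matrix}
Let $A,B$ be positive semidefinite matrices.
\begin{enumerate}
\item[(i)] (Araki--Lieb--Thirring~\cite{Ara90}) $\Tr(BAB)^{2p}\le\Tr(B^2A^2B^2)^p$ for $p>0$.
\item[(ii)] (Kadison~\cite{Kad52}) $\calU(A)^2\preceq\calU(A^2)$ for every unital positive map $\calU$.
\item[(iii)] (\cite{MDS13}) For density matrices $\zeta,\omega$ with $\omega$ invertible, the sandwiched divergence
$D_p(\zeta\|\omega)=\frac1{p-1}\log\Tr\big(\omega^{\frac{1-p}{2p}}\zeta\,\omega^{\frac{1-p}{2p}}\big)^p$ is nondecreasing in $p>1$.
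\end{enumerate}
\end{fact}

\subsection{The code}
Let $t\ge2$ be even, $m\ge1$, and $N=t^m$. Let $P\le\FF_2^N$ consist of the arrays indexed by $\{0,\ldots,t-1\}^m$ in which every axis-parallel line has even weight. Its dimension is $k=(t-1)^m$, and $P^\perp$ denotes its dual code. Define
\[
\calC=\Big\{(a_i,b_i)_{i\in\mathbb{Z}_q}\in(\FF_2^N)^{2q}:\ a_i+b_i\in P^\perp,\ \ b_i+a_{i+1}\in P,\ \ \sum_i(a_i+b_i)=0\Big\}.
\]
Call an array position odd or even according to the sum of its indices. We mark the odd positions of each $a_i$ and the even positions of each $b_i$. The choice $(t,m,q)=(2,1,2)$ gives the Hamming code and the Gowers-$3$ norm.

The code has a recursive description. A \emph{pair} $(\varphi,\Gamma)$ consists of a pure state and a subspace of its Weyl labels. Its \emph{successor} is
\[
\varphi^+=(\varphi\otimes\varphi^\star)^{\otimes t/2},\qquad
\Gamma^+=\{(x_1,\ldots,x_t)\in\Gamma^t:x_1+\cdots+x_t=0\}.
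\]
Start from $(\varphi_0,\Gamma_0)=(\psi,\FF_2^{2n})$ and let $(\varphi_i,\Gamma_i)$ be the $i$th successor. Then $\varphi_m$ has a copy of $\psi$ at each even position and of $\psi^\star$ at each odd position, and $\Gamma_m=P\otimes\FF_2^{2n}$.

\begin{claim}\label{claim:trace}
The code $\calC$ is self-dual. For every state $\ket\psi$, with $S(\Gamma_m)$ computed in $\varphi_m$,
\begin{equation}\label{eq:entropy}
-\log\|\psi\|_\calC^2=\Big(1-\frac1q\Big)\frac{S(\Gamma_m)-\frac12\dim\Gamma_m}{N}.
\end{equation}
\end{claim}
\begin{proof}
Take $c_i\in P$ and $x_i\in\FF_2^N$ with $x_i+x_{i+1}\in P^\perp$, and set $a_i=x_i+c_i$, $b_i=x_{i+1}+c_i$. This parametrizes $\calC$, and each codeword arises once for every value of $c_0$. Hence $\dim\calC=N+(q-1)(N-k)+(q-1)k=qN$. The inner product of two codewords is
\[
\sum_i\big(x_i\cdot x_i'+x_{i+1}\cdot x_{i+1}'+c_i\cdot(x_i'+x_{i+1}')+c_i'\cdot(x_i+x_{i+1})\big)=0,
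\]
so $\calC$ is self-dual.

Write $T=T_{\Gamma_m}$. For vectors $u,v$ on $nN$ qubits, averaging over the $Z$-part and the $X$-part of the twirl gives
\[
\bra xT(\ket u\bra v)\ket y=\mathbf 1[x+y\in P^\perp\otimes\FF_2^n]\Exp_{c\in P\otimes\FF_2^n}u(x+c)\,v(y+c)^\star .
\]
By the parametrization above,
\begin{equation}\label{eq:trace}
\sum_{(a,b)\in\calC\otimes\FF_2^n}\prod_iu_i(a_i)v_i(b_i)^\star=2^{(q-1)nk}\,\Tr\prod_{i=0}^{q-1}T(\ket{u_i}\bra{v_i}).
\end{equation}
Take $u_i=v_i=\varphi_m$. The left side is then the sum in~\eqref{eq:def}, with $d=qN$, and $nk=\frac12\dim\Gamma_m$.
\end{proof}

\begin{claim}\label{claim:norm}
$\|\cdot\|_\calC$ is a multiplicative norm, invariant under Cliffords and complex conjugation, and $\|\psi\|_\calC^2\ge\FS(\psi)$.
\end{claim}
\begin{proof}
Homogeneity, multiplicativity and conjugation invariance follow from~\eqref{eq:def}. By~\eqref{eq:trace}, the sum in~\eqref{eq:def} is positive for $f\ne0$. A Clifford and its conjugate act on labels by the same linear map. Applying this map at every position preserves $\Gamma_m$, so~\eqref{eq:entropy} gives Clifford invariance.

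Let $\Lambda((f_j)_j)$ be the sum in~\eqref{eq:def} with a separate function $f_j$ at each coordinate. We show that
\begin{equation}\label{eq:gcs}
|\Lambda((f_j)_j)|\le\prod_j\|f_j\|_\calC .
\end{equation}
By scaling, assume that every $f_j$ has norm $1$. Express $\Lambda$ by~\eqref{eq:trace} and cut the array into $t$ slices along one axis, so that $\ket{u_i}\bra{v_i}=\bigotimes_{b=1}^tA_{i,b}$. For $\xi\in\Gamma_{m-1}^*$ let $\widehat A(\xi)=\Exp_{x\in\Gamma_{m-1}}(-1)^{\xi(x)}W_xAW_x$. Then $T(\bigotimes_bA_b)=\sum_\xi\bigotimes_b\widehat{A_b}(\xi)$, and so
\[
\Lambda=2^{(q-1)nk}\sum_{\xi_0,\ldots,\xi_{q-1}}\ \prod_{b=1}^t\Tr\Big(\prod_i\widehat{A_{i,b}}(\xi_i)\Big).
\]
By H\"older's inequality, for some $b$ we have $|\Lambda|\le2^{(q-1)nk}\sum_{\xi}|\Tr\prod_i\widehat{A_{i,b}}(\xi_i)|^t$. Consecutive slices have opposite markings, so this bound is the value of $\Lambda$ after the functions of slice $b$ are copied to every slice.

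Do this for each of the $m$ axes in turn. Copying preserves constancy along the axes already treated, so in the end each $u_i$ and each $v_i$ is built from a single $f_j$. Now $T(\ket u\bra v)=M_uM_v^\dagger$, where $M_u$ has columns $|\Gamma_m|^{-1/2}W_xu$ for $x\in\Gamma_m$. Our normalization says that $2^{(q-1)nk}\Tr(M_uM_u^\dagger)^q=1$ for each of these $2q$ vectors. H\"older's inequality for Schatten norms gives $|\Lambda|\le1$, proving~\eqref{eq:gcs}.

Expanding $\|f+f'\|_\calC^{2d}$ and applying~\eqref{eq:gcs} gives the triangle inequality. Next, put $f$ at one coordinate and the indicator of $0^n$ at all the others. A self-dual code has no word of weight one, so~\eqref{eq:gcs} becomes $|f(0^n)|\le\|f\|_\calC$. Clifford invariance then gives $\FS(\psi)\le\|\psi\|_\calC^2$.
\end{proof}

\subsection{Main lemma}
By Claim~\ref{claim:trace}, an inverse theorem is a lower bound on the entropy created by a twirl. For a pair $(\varphi,\Gamma)$, a subspace $V\le\Gamma$ and $\theta\in[0,1]$, define
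\[
\Phi_\theta(V)=S(V)-\theta\Big(\dim V-\frac12\dim\Gamma\Big),\qquad g(\theta)=\min_{V\le\Gamma}\Phi_\theta(V).
\]
We call $g$ the \emph{profile} of the pair. To motivate it, suppose that many copies of $\varphi$ are twirled by a code of rate $\theta$ over $\Gamma$. One can bound the resulting entropy by twirling every copy by $V$ and charging one bit for each remaining dimension. Up to normalization, $g(\theta)$ is the best bound of this kind. A parity check on $t$ copies multiplies the rate by $1-1/t$, so we expect the successor to have profile about $t\,g((1-1/t)\theta)$. Our main lemma is a finite-difference form of this, with no error term depending on the number of qubits.

\begin{theorem}\label{thm:step}
There is a constant $C_1\ge1$ such that the following holds whenever $0<\kappa\le1/q$ and $t\ge2^{C_1/\kappa^2}$. If a pair has profile $g$ and its successor has profile $g^+$, then for all $\theta\in[0,1]$,
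\[
g^+(\theta)\ \ge\ (t-1)\,g(\theta)+\frac{g((1-\kappa)\theta)-(1-\kappa)\,g(\theta)}{\kappa+\kappa^2}.
\]
\end{theorem}

The proof needs three claims. The first describes what happens when two systems are twirled together. The inequality $e\ge0$ in it is due to King~\cite{Kin03}, who derived it from the Lieb--Thirring inequality. We need to know more about the case of near equality.

\begin{claim}\label{claim:two}
Let an $\FF_2$-space $V$ act on each of two systems by conjugation with Weyl operators, whose labels depend linearly on $x\in V$. Write $A_x$ for the image of an operator $A$ under $x$, and $\bar A=\Exp_xA_x$. For density matrices $\sigma,\rho$ on the two systems put
\[
e=S\Big(\Exp_x\sigma_x\otimes\rho_x\Big)-S(\sigma)-S(\bar\rho),\qquad\Delta=S(\bar\sigma)-S(\sigma).
\]
There are a probability distribution $\pi$ on $V^*$ and a positive definite $h:V^*\to[0,1]$ with $h(0)=1$ such that
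\begin{enumerate}
\item[(a)] $\sum_\xi\pi(\xi)h(\xi)\ge2^{-(q-1)e}$, and in particular $e\ge0$;
\item[(b)] $\pi(\xi)\le2^{-\Delta}$ for all $\xi$;
\item[(c)] $\log\sum_{\xi\in Y}h(\xi)\le S(\bar\rho)-S\big(\Exp_{x\in Y^\perp}\rho_x\big)$ for every subspace $Y\le V^*$.
\end{enumerate}
\end{claim}
\begin{proof}
Restrict the second system to the support of $\bar\rho$, which is invariant under $V$ and contains the support of $\rho$. Put
\[
\tilde\rho=\bar\rho^{-1/2}\rho\,\bar\rho^{-1/2},\qquad\rho'=\bar\rho^{\,q/4}\tilde\rho\,\bar\rho^{\,q/4},\qquad\sigma'=\sigma^{q/2}.
\]
The components $\widehat A(\xi)=\Exp_x(-1)^{\xi(x)}A_x$ of an operator $A$ are orthogonal in the Hilbert--Schmidt inner product and sum to $A$. Define
\[
\pi(\xi)=\frac{\|\widehat{\sigma'}(\xi)\|_2^2}{\Tr\sigma^q},\qquad h(\xi)=\frac{\|\widehat{\rho'}(\xi)\|_2^2}{\Tr\bar\rho^{\,q}}.
\]
Then $\pi$ sums to $1$, and $h(0)=1$ because $\widehat{\rho'}(0)=\bar\rho^{\,q/2}$. For $A\succeq0$ we have $\|\widehat A(\xi)\|_2^2=\Exp_x(-1)^{\xi(x)}\Tr(AA_x)$ with $\Tr(AA_x)\ge0$. So both $\pi$ and $h$ are positive definite.

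(a) The map $\calU(A)=\Exp_xA_x\otimes\tilde\rho_x$ is unital and positive. With $\bar\rho$ acting on the second system, let
\[
J_r=\Tr\big(\bar\rho^{\,r/2}\,\calU(\sigma^r)\,\bar\rho^{\,r/2}\big)^{q/r}.
\]
Fact~\ref{fact:matrix}(i) and (ii) give $J_r\le J_{2r}$. Since $q$ is a power of two,
\[
\Tr\Big(\Exp_x\sigma_x\otimes\rho_x\Big)^q=J_1\le J_{q/2}=\Big\|\sum_\xi\widehat{\sigma'}(\xi)\otimes\widehat{\rho'}(\xi)\Big\|_2^2=\Tr\sigma^q\cdot\Tr\bar\rho^{\,q}\cdot\sum_\xi\pi(\xi)h(\xi).
\]

(b) It suffices to bound $\pi(0)=\Tr Q^2/\Tr\sigma^q$, where $Q=\widehat{\sigma'}(0)$. Let $w(r)=\Tr(\sigma^rQ^{2(q-r)/q})$, with powers taken on the supports. In eigenbases of $\sigma$ and $Q$ this is a nonnegative combination of exponentials in $r$, so it is log-convex. As $Q$ is invariant under $V$,
\[
w(q/2)=\Tr Q^2,\qquad w(q)\le\Tr\sigma^q,\qquad w(1)=\Tr\big(\bar\sigma Q^{2(q-1)/q}\big)\le(\Tr\bar\sigma^q)^{\frac1q}(\Tr Q^2)^{\frac{q-1}q}.
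\]
Substituting into $w(q/2)\le w(1)^{\frac q{2(q-1)}}w(q)^{\frac{q-2}{2(q-1)}}$ gives $\pi(0)\le(\Tr\bar\sigma^q/\Tr\sigma^q)^{1/(q-1)}=2^{-\Delta}$.

(c) Let $\tau=\Exp_{x\in Y^\perp}\rho_x$ and $Z=\Tr\bar\rho^{\,q}$. Both $\omega=\bar\rho^{\,q}/Z$ and $\zeta=\bar\rho^{(q-1)/2}\tau\bar\rho^{(q-1)/2}/Z$ are density matrices, the latter because $\bar\rho$ is invariant under $V$. Since $\sum_{\xi\in Y}\widehat{\rho'}(\xi)=\bar\rho^{\,q/4-1/2}\tau\bar\rho^{\,q/4-1/2}$, we have
\[
D_2(\zeta\|\omega)=\log\sum_{\xi\in Y}h(\xi),\qquad D_q(\zeta\|\omega)=\frac1{q-1}\log\frac{\Tr\tau^q}Z=S(\bar\rho)-S(\tau).
\]
Now apply Fact~\ref{fact:matrix}(iii).
\end{proof}

We use Claim~\ref{claim:two} in the following way. Let $(\varphi,\Gamma)$ and $(\varphi',\Gamma')$ be pairs and $U\le\Gamma\oplus\Gamma'$. Let $U^{\mathrm{in}}=U\cap\Gamma$, and let $U^{\mathrm{pr}}$ and $V$ be the projections of $U$ to $\Gamma$ and to $\Gamma'$. Lift $V$ linearly into $U$, so that it acts on both systems, and take $\sigma=T_{U^{\mathrm{in}}}(\ket\varphi\bra\varphi)$ and $\rho=\ket{\varphi'}\bra{\varphi'}$. Then $\Exp_x\sigma_x\otimes\rho_x$ is the twirl of $\varphi\otimes\varphi'$ by $U$, and
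\begin{equation}\label{eq:chain}
\begin{gathered}
S(U)=S(U^{\mathrm{in}})+S(V)+e,\qquad\dim U=\dim U^{\mathrm{in}}+\dim V,\\
\Delta=S(U^{\mathrm{pr}})-S(U^{\mathrm{in}}).
\end{gathered}
\end{equation}

\begin{claim}\label{claim:add}
The profile of $(\varphi\otimes\varphi',\Gamma\oplus\Gamma')$ is the sum of the two profiles. Conjugating the state does not change a profile.
\end{claim}
\begin{proof}
By~\eqref{eq:chain} and $e\ge0$, we have $\Phi_\theta(U)\ge\Phi_\theta(U^{\mathrm{in}})+\Phi_\theta(V)$, with equality for direct sums. The second statement holds because twirls commute with conjugation.
\end{proof}

The last claim is the only place where PFR enters. It uses the familiar pigeonhole argument on nested large spectra (see~\cite[Chapter~4]{TV06}).

\begin{claim}\label{claim:spec}
Let $h:V^*\to[0,1]$ be positive definite with $h(0)=1$. Let $\eta\in(0,1]$ and $B=\{\xi:h(\xi)\ge\eta\}$, and suppose that $\sum_\xi h(\xi)\le K|B|$ with $K\ge1$. For every integer $s\ge1$ there is a subspace $Y\le V^*$ such that
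\[
\log\sum_{\xi\in Y}h(\xi)\ \ge\ \max\{\dim Y,\log|B|\}-O\Big(\frac{\log K}s+2^s\log\frac2\eta\Big).
\]
\end{claim}
\begin{proof}
Let $\eta_0=\eta$, $\eta_{j+1}=\eta_j^2/2$ and $B_j=\{h\ge\eta_j\}$. These sets increase with $j$, and $|B_s|\le K|B_0|/\eta_s$. Hence some $j<s$ has $|B_{j+1}|\le(K/\eta_s)^{1/s}|B_j|$. Since $h$ is the Fourier transform of a probability distribution, Jensen's inequality gives
\[
\Exp_{\xi,\xi'\in B_j}h(\xi+\xi')\ge\Big(\Exp_{\xi\in B_j}h(\xi)\Big)^2\ge\eta_j^2 .
\]
So at least an $\eta_{j+1}$ fraction of the pairs in $B_j$ have their sum in $B_{j+1}$. By Cauchy--Schwarz, $B_j$ has at least $\eta_s^2|B_j|^4/|B_{j+1}|\ge|B_j|^3/K'$ additive quadruples, where $K'=K^{1/s}\eta_s^{-3}$. Fact~\ref{fact:pfr} gives $Y$ with $|Y|\le|B_j|$ and a coset of $Y$ on which $h$ sums to at least $\eta_s(K')^{-C_0}|B_j|$. The sum over $Y$ itself is at least as large. Finally, $|B_j|\ge\max\{|Y|,|B|\}$ and $\log(1/\eta_s)\le2^s\log(2/\eta)$.
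\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Let $U\le\Gamma^+$ attain $g^+(\theta)$ and put $E=g^+(\theta)-(t-1)g(\theta)$. We will find a subspace of $\Gamma$ that nearly attains $g(\theta)$ and has entropy at most about $E$.

For $1\le b\le t$, let $U_b$ consist of the elements of $U$ supported on the first $b$ tensor factors of $\varphi^+$, and let $V_b$ be the projection of $U_b$ to factor $b$. Define
\[
E_b=S(U_b)-\theta\Big(\dim U_b-\frac{b-1}2\dim\Gamma\Big)-(b-1)g(\theta).
\]
The parity check forces $U_1=0$, and the state is pure, so $E_1=0$. Also $E_t=E$. Apply~\eqref{eq:chain} to $U_b$, with the first $b-1$ factors as one system and factor $b$ as the other. Calling the resulting quantities $e_b$ and $\Delta_b$, we get
\[
E_b-E_{b-1}=e_b+\big(\Phi_\theta(V_b)-g(\theta)\big).
\]
Both terms on the right are nonnegative. Hence $0\le E_b\le E$ for all $b$, and we can fix $b\ge2$ with
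\begin{equation}\label{eq:tight}
e_b\le\epsilon,\qquad\Phi_\theta(V_b)\le g(\theta)+\epsilon,\qquad\text{where }\epsilon=\frac E{t-1}.
\end{equation}

We now use the parity check a second time. It makes the projection of $U_b$ to the first $b-1$ factors injective, so $\dim U_b^{\mathrm{pr}}=\dim U_b$. Claim~\ref{claim:add}, applied to these factors, gives
\[
S(U_b^{\mathrm{pr}})-\theta\Big(\dim U_b-\frac{b-1}2\dim\Gamma\Big)\ge(b-1)g(\theta).
\]
In other words, $S(U_b)-S(U_b^{\mathrm{pr}})\le E_b$. By~\eqref{eq:chain} the left side equals $S(V_b)+e_b-\Delta_b$, so
\begin{equation}\label{eq:size}
S(V_b)\le\Delta_b+E.
\end{equation}

Let $\pi,h$ be the functions on $V_b^*$ from Claim~\ref{claim:two}. Put $\eta=2^{-1-q\epsilon}$ and $B=\{h\ge\eta\}$. By (a) and~\eqref{eq:tight} we have $\sum\pi h\ge2\eta$, so $\pi(B)\ge\eta$. By (b), $|B|\ge\eta2^{\Delta_b}$. By (c) with $Y=V_b^*$ and~\eqref{eq:size},
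\[
\sum_\xi h(\xi)\le2^{S(V_b)}\le(2^E/\eta)\,|B|.
\]
Apply Claim~\ref{claim:spec} with $K=2^E/\eta$ and $s=\lfloor\frac12\log t\rfloor$. We obtain $Y\le V_b^*$ and $\lambda\ge0$ with
\[
\log\sum_{\xi\in Y}h(\xi)\ge\max\{\dim Y,\Delta_b\}-\lambda,\qquad
\lambda+\epsilon=O\Big(\frac E{\log t}+\frac{qE}{\sqrt t}+\sqrt t\Big).
\]
If $C_1$ is large enough, then $\lambda+\epsilon\le\kappa^2E+O(\sqrt t)$.

Let $V=Y^\perp\le V_b$. By (c), $S(V)\le S(V_b)-\max\{\dim Y,\Delta_b\}+\lambda$. Combine this once with~\eqref{eq:size}, and once with~\eqref{eq:tight} and $\theta\le1$, to get
\[
S(V)\le E+\lambda,\qquad\Phi_\theta(V)\le g(\theta)+\epsilon+\lambda .
\]
Since $\Phi_{(1-\kappa)\theta}(V)=(1-\kappa)\Phi_\theta(V)+\kappa S(V)$, it follows that
\[
g((1-\kappa)\theta)\le(1-\kappa)g(\theta)+(\kappa+\kappa^2)E+O(\sqrt t).
\]
The implied constant is absolute. Apply this inequality to $(\varphi^{\otimes r},\Gamma^r)$. By Claim~\ref{claim:add}, each of $g$, $g^+$ and $E$ is multiplied by $r$. Letting $r\to\infty$ removes the last term, and rearranging proves the theorem.
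\end{proof}

\subsection{Putting everything together}
It remains to relate the profile $g_0$ of $(\psi,\FF_2^{2n})$ to stabilizer states. We do so through a quantity that Bravyi et al.~\cite{BBC19} used to study multiplicativity of $\FS$:
\[
\calG(\psi)=\max_\Pi\frac{\bra\psi\Pi\ket\psi}{\sqrt{\Tr\Pi}},
\]
where $\Pi$ ranges over projectors onto stabilizer codes, including the identity. The first bound below is their observation.

\begin{fact}\label{fact:G}
We have $\calG(\psi)^2\le\FS(\psi\otimes\psi^\star)$ and $\calG(\psi)^2\le\FS(\psi)$. If the amplitudes are nonnegative, then $\calG(\psi)\le\FS(\psi)$.
\end{fact}
\begin{proof}
The vector $(\Tr\Pi)^{-1/2}\sum_x\Pi\ket x\otimes\ket x$ is a stabilizer state, and its overlap with $\psi\otimes\psi^\star$ is $\bra\psi\Pi\ket\psi/\sqrt{\Tr\Pi}$. This gives the first bound. A stabilizer code has an orthonormal basis of stabilizer states, so $\bra\psi\Pi\ket\psi\le\min\{1,\FS(\psi)\Tr\Pi\}$. This gives the second.

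For the third, let $V\le\FF_2^n$ be the space of $X$-parts of the stabilizers of $\Pi$. Let $H$ be the affine space of strings fixed by the diagonal stabilizers; it is a union of $\Tr\Pi$ cosets of $V$. The entry $\bra x\Pi\ket y$ has modulus $1/|V|$ if $x,y\in H$ and $x+y\in V$, and vanishes otherwise. Let $c_z\ge0$ be the overlap of $\psi$ with the uniform superposition over the coset $z\subseteq H$. Uniform superpositions over $z$ and over $H$ are stabilizer states, so
\[
\bra\psi\Pi\ket\psi\le\sum_zc_z^2\le\max_zc_z\cdot\sum_zc_z\le\sqrt{\FS(\psi)}\cdot\sqrt{\FS(\psi)\Tr\Pi}.\qedhere
\]
\end{proof}

The next claim adapts the normal form and twirling argument behind the main lemma of~\cite{ABD24}.

\begin{claim}\label{claim:base}
For all $\theta\in[0,1]$ we have $g_0(\theta)\ge(1-|2\theta-1|)\log(1/\calG(\psi))$.
\end{claim}
\begin{proof}
Let $V\le\FF_2^{2n}$. After a Clifford, $V$ is generated by $X_1,Z_1,\ldots,X_a,Z_a$ and $Z_{a+1},\ldots,Z_{a+r}$, where $a+r\le n$ and $\dim V=2a+r$~\cite{FCY04}. The twirl then replaces the first $a$ qubits by the maximally mixed state and measures the next $r$. Each outcome is a stabilizer projector of trace $2^{n-r}$, so its probability is at most $\min\{1,\calG(\psi)2^{(n-r)/2}\}$. Every eigenvalue of the twirled state is at most $2^{-a}$ times this. Therefore
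\[
S(V)\ge a\ge\dim V-n,\qquad S(V)\ge\log(1/\calG(\psi))+\tfrac12(\dim V-n).
\]
Thus $g_0(1)\ge0$ and $g_0(1/2)\ge\log(1/\calG(\psi))$, while $g_0(0)=0$. The claim follows because $g_0$, a minimum of affine functions, is concave.
\end{proof}

\paragraph{Inverse theorem.}
We prove Theorem~\ref{thm:main}. Let $q$ be the power of two in $[2/\delta,4/\delta)$, and let $\kappa=c_0\delta^2$ for a small constant $c_0\le1/4$. Let $t$ be the least even integer with $t\ge2^{C_1/\kappa^2}$, and let $m=\lfloor t\ln2\rfloor$, so that $P$ has rate close to $1/2$. The length of $\calC$ is $2qt^m\le\exp\exp(O(\delta^{-4}))$. Claim~\ref{claim:norm} and~\eqref{eq:forced} give everything except the upper bound.

Let $\gamma_i$ be the profile of $(\varphi_i,\Gamma_i)$ divided by $t^i$. Put
\[
p=\frac1{t(\kappa+\kappa^2)},\qquad\alpha=1-\frac{\kappa}{t(1+\kappa)},
\]
and note that $0<p<\alpha$. Theorem~\ref{thm:step} becomes
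\[
\gamma_{i+1}(\theta)\ge(\alpha-p)\,\gamma_i(\theta)+p\,\gamma_i((1-\kappa)\theta).
\]
Iterating $m$ times gives
\[
\gamma_m(1)\ge\alpha^m\,\Exp\big[g_0((1-\kappa)^J)\big],\qquad J\sim\mathrm{Binomial}(m,p/\alpha).
\]
Here $\alpha^m\ge1-\kappa$. The random variable $-J\ln(1-\kappa)$ has mean $\ln2+O(\kappa)$ and variance $O(\kappa)$, so $\Exp|(1-\kappa)^J-\frac12|=O(\sqrt\kappa)$. By Claim~\ref{claim:base},
\[
\gamma_m(1)\ge\big(1-O(\sqrt\kappa)\big)\log(1/\calG(\psi))\ge(1-\delta/2)\log(1/\calG(\psi)),
\]
provided $c_0$ is small enough. Taking $V=\Gamma_m$ in the definition of the profile and using~\eqref{eq:entropy}, we have $-\log\|\psi\|_\calC^2\ge(1-1/q)\gamma_m(1)$. Since $1/q\le\delta/2$,
\begin{equation}\label{eq:final}
\|\psi\|_\calC^2\le\calG(\psi)^{1-\delta}.
\end{equation}
The first bound of Fact~\ref{fact:G} finishes the proof.

\paragraph{Stabilizer fidelity and optimality.}
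We prove Theorem~\ref{thm:fidelity}. Parts (i) and (ii) follow from Claim~\ref{claim:norm}, \eqref{eq:final} and Fact~\ref{fact:G}. For (iii), multiplicativity gives $\FS(\psi^{\otimes r})\le\|\psi\|_\calC^{2r}$, which is the lower bound. For real $\psi$ we have $\FS^\infty(\psi)\ge\FS(\psi\otimes\psi)^{1/2}\ge\calG(\psi)$, so~\eqref{eq:final} gives the upper bound.

For the converse, a Haar-random state has fidelity at least $y$ with a fixed state with probability $(1-y)^{2^n-1}$. There are $2^{O(n^2)}$ stabilizer states, so some state has $\FS(\psi)=O(n^22^{-n})$. On the other hand, \eqref{eq:forced} and Fact~\ref{fact:G} with $\Pi=I$ give $\nu(\psi)^2\ge2^{-n/2}$. Letting $n\to\infty$ yields $c\le1/2$.

The same states give the bound $c\le1/4$ that we quoted for Theorem~\ref{thm:abd}, because $\gowers{\ket\psi}{3}^8=2^{-n}\sum_x\bra\psi W_x\ket\psi^4\ge2^{-n}$ by~\cite{AD24}.

\paragraph{Matrix product states.}
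For Corollary~\ref{cor:mps} we contract replicas, as Haug and Piroli~\cite{HP23} do for stabilizer R\'enyi entropies. Write $f(x)=\Tr(A_1[x_1]\cdots A_n[x_n])$ with matrices of size at most $\chi\times\chi$. An element of $\calC\otimes\FF_2^n$ is a choice of one codeword for each qubit. So the sum in~\eqref{eq:def} equals $\Tr(M_1\cdots M_n)$, where
\[
M_l=\sum_{c\in\calC}\ \bigotimes_{j\text{ unmarked}}A_l[c_j]\ \otimes\bigotimes_{j\text{ marked}}A_l[c_j]^\star .
\]
These matrices have at most $\chi^{2d}$ rows and columns, and $d$ depends only on $\delta$. The algorithm outputs $-\log\|\psi\|_\calC^2$. All three guarantees follow from Theorem~\ref{thm:fidelity} with $\delta=\varepsilon/(2+\varepsilon)$.

\subsection{Discussion}
\paragraph{Comparison to earlier work.}
The proofs in~\cite{ABD24,BvDH24,MT24}, surveyed in~\cite{BCDG26}, apply PFR to a set whose doubling constant is polynomial in $1/\gowers{\ket\psi}{3}$, so the PFR exponent enters the conclusion. We apply it where the logarithm of the doubling constant is a small fraction of the excess $E$, and let the length of the code absorb the exponent. Profiles are modelled on the subspace conditions in discrete Brascamp--Lieb inequalities~\cite{CDK13}. The recursion is in the spirit of polarization, which Abbe, Sandon, Shashkov and Viazovska~\cite{ASSV24} analyzed with PFR in the case of Reed--Muller codes.

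On the algorithmic side, \cite{CGYZ24} find a nearly optimal stabilizer state in time quasipolynomial in $1/\FS$, and \cite{ADGG26} find one of fidelity $\FS^{O(1)}$ in time polynomial in $1/\FS$. Those algorithms need only copies of the state, but their bounds are at least exponential in $n$ when $\log(1/\FS)=\Omega(n)$. Corollary~\ref{cor:mps} covers this regime. It requires a classical description, and it returns a number and no stabilizer state.

\paragraph{Limitations.}
We do not improve the exponent for the Gowers-$3$ norm itself, and we do not address how to estimate $\|\psi\|_\calC$ from copies. The length of $\calC$ makes Corollary~\ref{cor:mps} impractical. Natural candidates for shorter codes are the self-dual Reed--Muller codes $\mathrm{RM}(r,2r+1)$, of which the Hamming code is the case $r=1$. We do not know whether they satisfy Theorem~\ref{thm:main} with $\delta\to0$ as $r\to\infty$.

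\end{document}
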